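# The extragradient method with a non-vanishing conjugate gradient-type direction: convergence, and the exact step size bound for large conjugate parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arzuka, Chaipunya and Kumam studied an extragradient method with a conjugate gradient-type direction for solvable, monotone, $L$-Lipschitz variational inequalities in Hilbert spaces. Their convergence theorem needs summable conjugate parameters $\Gamma_j$. We remove this requirement without changing the algorithm. For a constant step size $\lambda$ and a constant parameter $\Gamma$, put $\theta=\Gamma/\psi$, where $\psi$ is the normalizing constant of the method. When $\theta\ge(\sqrt5-1)/2$, we prove that the method converges weakly to a solution of every such problem if and only if $L\lambda+\theta<1$. For smaller $\theta$, this condition is still necessary, and $L\lambda<\frac56(1-\theta)$ is sufficient. We also treat variable parameters. In particular, weak convergence holds whenever $\bar\theta=\limsup\Gamma_j/\psi<1$, the step sizes are bounded away from zero, and $L\limsup\lambda_j<(1-\bar\theta)^{3/2}$.

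*2020 Mathematics Subject Classification.* 47J25, 47J20, 65K15.

*Key words and phrases.* Conjugate gradient; extragradient method; monotone operators; sharp step size.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $W:C\to H$ be monotone and $L$-Lipschitz continuous. We consider the variational inequality problem (VIP)

$$\text{find } x^*\in C \text{ such that } \langle W(x^*),y-x^*\rangle\ge0,\quad\forall y\in C,\tag{1.1}$$

which we assume to be solvable. The standard method for (1.1) is the extragradient method of Korpelevich [12],

$$\begin{cases}y_j=P_C(x_j-\lambda W(x_j)),\\ x_{j+1}=P_C(x_j-\lambda W(y_j)),\end{cases}\tag{1.2}$$

which converges weakly when $0<L\lambda<1$. Variants with cheaper iterations are due to Popov [15], Tseng [19], and Censor, Gibali and Reich [3].

Conjugate gradient-type directions add a multiple of the previous direction to the current one. They were used for problems over fixed point sets by Iiduka and Yamada [10], Iiduka and Uchida [9], and Iiduka [8], under strong monotonicity or compactness assumptions. Arzuka, Chaipunya and Kumam [1] avoided those assumptions by placing such a direction in the first step of (1.2):

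$$\begin{cases}d_{j+1}=-W(x_j)+\Theta_jd_j,\qquad \Theta_j=\Gamma_j/\max\{\|d_j\|,\psi\},\\ y_j=P_C(x_j+\lambda_jd_{j+1}),\\ x_{j+1}=P_C(x_j-\lambda_jW(y_j)).\end{cases}\tag{1.3}$$

Their main result [1, Theorem 3.1] asserts weak convergence when

$$\sum_j\Gamma_j<\infty\qquad\text{and}\qquad L\limsup_{j\to\infty}\lambda_j<1/\sqrt3.\tag{1.4}$$

Some lower restriction on the step sizes must be added to (1.4), as Example 4.2 shows. The same authors study an anchored subgradient variant for pseudomonotone operators in [2].

Two general frameworks are close to (1.3). Dong, Gibali, Jiang and Tang [5] proved that the extragradient method with a line search tolerates summable perturbations. Tran-Dinh and Nguyen-Trung [18] allow a longer first step, as in [4], along any direction whose distance from $W(x_j)$ is controlled by $\|W(x_j)-W(y_{j-1})\|$ and $\|W(x_j)-W(x_{j-1})\|$.

**Remark 1.1.** Since $\|\Theta_jd_j\|\le\Gamma_j$, condition (1.4) makes (1.3) a summable perturbation of the extragradient method. For a constant $\Gamma>0$, the term $\Theta_jd_j$ depends on the whole past of the iteration, and it need not tend to zero even when the iterates converge (see Section 5). This situation is not covered by the hypotheses of [1, 5, 18].

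We determine how large the conjugate parameter may be, and which step sizes are then allowed. Put

$$\bar\theta=\limsup_{j\to\infty}\frac{\Gamma_j}{\psi},\qquad\theta_*=\frac{\sqrt5-1}2,$$

and for $0\le\theta<1$ define

$$\Lambda(\theta)=(1-\theta)\min\{1,\alpha(\theta)\},\qquad\alpha(\theta)=\frac{1+2\theta+2\theta^2+2\theta^3}{1+4\theta}.\tag{1.5}$$

The function $\Lambda$ is continuous. Since $1-\alpha(\theta)=2\theta(1-\theta-\theta^2)/(1+4\theta)$, we have $\Lambda(\theta)=1-\theta$ exactly when $\theta=0$ or $\theta\ge\theta_*$. Our results are the following.

1. If $\bar\theta<1$, the increments of $\{\Gamma_j\}$ are square summable, and $\{\lambda_j\}$ has bounded variation, then (1.3) converges weakly for $0<L\lim\lambda_j<\Lambda(\bar\theta)$ (Theorem 3.1).
2. For constant parameters with $L\lambda+\Gamma/\psi\ge1$, the method fails on a strongly monotone problem on the real line. Hence $L\lambda+\Gamma/\psi<1$ is necessary and sufficient when $\Gamma/\psi\ge\theta_*$. For $0<\Gamma/\psi<\theta_*$, we locate the bound only up to the factor $5/6$ (Corollary 4.1).
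3. With no condition on the increments, the method converges weakly if $\bar\theta<1$, $\liminf\lambda_j>0$ and $L\limsup\lambda_j<(1-\bar\theta)^{3/2}$ (Theorem 3.2). For steps bounded away from zero, the case $\bar\theta=0$ already improves both parts of (1.4).

The difficulty comes from the constraint. The direction $d_j$ accumulates components normal to $C$, and these are not controlled by $x_j-y_j$. We measure them with a regularized gap function in the sense of Fukushima [6], evaluated at the stored direction. Such functions have been used for averaged gradient methods in minimization [7, 16]. To reach the exact bound, we combine this function with a weighted square of $d_{j+1}-d_j$, whose growth is limited by the monotonicity of $W$.

Section 2 collects the tools, and Section 3 proves the convergence theorems. Section 4 gives examples on the necessity of the conditions. Section 5 contains an application, and Section 6 concludes.

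## 2. Preliminaries

We write $S=\mathrm{VIP}(W,C)$ for the solution set of (1.1).

**Definition 2.1.** A mapping $W:C\to H$ is

(i) *monotone* if $\langle W(x)-W(y),x-y\rangle\ge0$ for all $x,y\in C$;

(ii) *$L$-Lipschitz continuous*, where $L>0$, if $\|W(x)-W(y)\|\le L\|x-y\|$ for all $x,y\in C$.

**Definition 2.2.** The *metric projection* $P_C(x)$ is the point of $C$ nearest to $x\in H$. For $x\in H$ and $y\in C$, it satisfies

$$\langle x-P_C(x),y-P_C(x)\rangle\le0,\tag{2.1}$$

$$\|P_C(x)-y\|^2\le\|x-y\|^2-\|x-P_C(x)\|^2.\tag{2.2}$$

The *normal cone* at $x\in C$ is $N_C(x)=\{\mu\in H:\langle\mu,y-x\rangle\le0\ \ \forall y\in C\}$. The *residual* $R(x)=\operatorname{dist}(0,W(x)+N_C(x))$ vanishes exactly on $S$.

**Lemma 2.1** (Minty's lemma [11, Chapter III]). *If $W$ is monotone and continuous, then a point $x\in C$ belongs to $S$ if and only if $\langle W(p),p-x\rangle\ge0$ for all $p\in C$. In particular, $S$ is closed and convex.*

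The next lemma deals with the normalization in (1.3).

**Lemma 2.2.** *Let $\psi>0$ and $\rho(d)=1/\max\{\|d\|,\psi\}$. Then*

$$\|\rho(d)d-\rho(d')d'\|^2\le\rho(d)\rho(d')\|d-d'\|^2,\quad\forall d,d'\in H.$$

*Proof.* For real $s,t$, expanding both sides gives

$$\|td-sd'\|^2=st\|d-d'\|^2+(t-s)\big(t\|d\|^2-s\|d'\|^2\big).$$

Take $t=\rho(d)$ and $s=\rho(d')$. As functions of $\|d\|$, $\rho(d)$ is nonincreasing and $\rho(d)\|d\|^2$ is nondecreasing. Hence the last product is nonpositive. □

## 3. Convergence

The following conditions are in force throughout this section.

**Assumption:**

$(A_1)$ $C$ is a nonempty closed convex subset of $H$.

$(A_2)$ $W:C\to H$ is monotone and $L$-Lipschitz continuous.

$(A_3)$ $S\neq\emptyset$.

The algorithm is that of [1]. We take $x_0\in C$ so that $W(x_0)$ is defined, and we do not require $\Gamma_j<1$ or $\lambda_j<1$.

---

**Algorithm 1** ([1]).

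**Initialization:** Choose $x_0\in C$, $\Gamma_j\ge0$, $\lambda_j>0$ and $\psi>0$. Put $d_0=-W(x_0)$ and $j=0$.

**Step 1:** With $\Theta_j=\Gamma_j\rho(d_j)$, compute

$$d_{j+1}=-W(x_j)+\Theta_jd_j.\tag{3.1}$$

**Step 2:** Compute $y_j=P_C(x_j+\lambda_jd_{j+1})$.

**Step 3:** Compute $x_{j+1}=P_C(x_j-\lambda_jW(y_j))$, increase $j$ by one, and return to Step 1.

---

Note that $0\le\Theta_j\le\Gamma_j/\psi$. We use the notation

$$u_j=x_j-y_j,\qquad v_j=x_j-x_{j+1},\qquad w_j=x_{j+1}-y_j=u_j-v_j,$$

$$e_j=\lambda_j\big(W(x_j)-W(y_j)\big),\qquad T_j=\|v_j\|^2+2\lambda_j\langle W(y_j),w_j\rangle.$$

By (2.1) and Step 3,

$$\lambda_j\langle W(y_j),x_{j+1}-p\rangle\le\langle v_j,x_{j+1}-p\rangle,\quad\forall p\in C.\tag{3.2}$$

Since $\|x_j-p\|^2-\|x_{j+1}-p\|^2=\|v_j\|^2+2\langle v_j,x_{j+1}-p\rangle$, it follows that

$$\|x_j-p\|^2-\|x_{j+1}-p\|^2\ge T_j+2\lambda_j\langle W(y_j),y_j-p\rangle,\quad\forall p\in C.\tag{3.3}$$

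For $p\in S$, the last term is nonnegative by Lemma 2.1.

We begin with a convergence criterion. Its proof adapts standard arguments: see [17, Lemma 3.2] and [1, Lemma 3.4] for the projections in (a), and [14] for the averaging in (c).

**Lemma 3.1.** *Let $\liminf\lambda_j>0$. Suppose there are $\varepsilon>0$, an index $j_0$ and numbers $V_j\ge0$ such that*

$$T_j+V_j-V_{j+1}\ge\varepsilon\big(\|u_j\|^2+\|v_j\|^2\big),\quad\forall j\ge j_0.\tag{3.4}$$

*Then the following hold.*

(a) *$\{x_j\}$ converges weakly to a point $\pi\in S$, and $P_S(x_j)\to\pi$ strongly.*

(b) *$\sum_jR(x_j)^2<\infty$. In particular, $\min_{j\le N}R(x_j)=o(N^{-1/2})$.*

(c) *There are an index $j_0$ and a constant $B$ such that, with $\sigma_N=\sum_{j=j_0}^N\lambda_j$ and $\bar y_N=\sigma_N^{-1}\sum_{j=j_0}^N\lambda_jy_j$,*

$$\langle W(p),\bar y_N-p\rangle\le\frac{\|x_{j_0}-p\|^2+B}{2\sigma_N},\quad\forall p\in C,\ N\ge j_0.$$

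*Proof.* Put $E_j(p)=\|x_j-p\|^2+V_j$. By (3.3) and (3.4), for $p\in C$ and $j\ge j_0$,

$$E_j(p)-E_{j+1}(p)\ge2\lambda_j\langle W(y_j),y_j-p\rangle+\varepsilon\big(\|u_j\|^2+\|v_j\|^2\big).\tag{3.5}$$

Monotonicity gives $\langle W(y_j),y_j-p\rangle\ge\langle W(p),y_j-p\rangle$, so summing (3.5) proves (c) with $B=V_{j_0}$.

For $p\in S$, (3.5) shows that $\{E_j(p)\}_{j\ge j_0}$ is nonincreasing and that $\sum_j(\|u_j\|^2+\|v_j\|^2)<\infty$. Thus $\{x_j\}$, $\{y_j\}$ and $\{W(y_j)\}$ are bounded. By (3.2), $\lambda_j^{-1}v_j-W(y_j)\in N_C(x_{j+1})$. Hence

$$R(x_{j+1})\le\lambda_j^{-1}\|v_j\|+L\|w_j\|,$$

which gives (b).

For $p\in C$, monotonicity and (3.2) yield

$$\langle W(p),y_j-p\rangle\le\lambda_j^{-1}\langle v_j,x_{j+1}-p\rangle-\langle W(y_j),w_j\rangle\to0.$$

Since $u_j\to0$ and $C$ is weakly closed, Lemma 2.1 shows that every weak cluster point of $\{x_j\}$ lies in $S$. If $\pi$ and $\pi'$ are two such points, then $E_j(\pi)-E_j(\pi')$ converges, and so does $\langle x_j,\pi-\pi'\rangle$. Passing to the two subsequences gives $\|\pi-\pi'\|^2=0$. Therefore $x_j\rightharpoonup\pi\in S$.

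Finally, let $p_j=P_S(x_j)$. For $m>j\ge j_0$, (2.2) gives

$$\|p_m-p_j\|^2\le E_m(p_j)-E_m(p_m)\le E_j(p_j)-E_m(p_m).$$

So the nonnegative sequence $\{E_j(p_j)\}_{j\ge j_0}$ is nonincreasing, and $\{p_j\}$ is a Cauchy sequence with some limit $\bar p$. Letting $j\to\infty$ in $\langle x_j-p_j,\pi-p_j\rangle\le0$ gives $\bar p=\pi$. □

The function $\Lambda$ of (1.5) enters through the following scalar inequality.

**Lemma 3.2.** *Let $\theta\in(0,1)$, and put*

$$b=1-\theta,\quad\ell=\Lambda(\theta),\quad\eta=\min\Big\{\frac b\theta,\frac1{1+\theta}\Big\},\quad c(t)=\frac{1-\eta t}{1-t},\quad k=\frac{c(\theta)}\ell.$$

*For every $t\in[0,\theta]$, we have $\eta t\le\min\{t,1-t\}$, $\ 1\le c(t)\le1/b$, and*

$$\frac{b-\ell}2\,c(t)^2+\frac{t-\eta^2t^2}{1-t}\ \ge\ \frac t{1-t^2}\Big(k\ell^2+\frac{c(t)^2}k\Big).\tag{3.6}$$

*Proof.* The first two assertions follow from $0<\eta<1$ and $\eta t\le\eta\theta\le b\le1-t$. Inequality (3.6) holds at $t=0$ because $\ell\le b$. For $t>0$, it is equivalent to

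$$\frac{b-\ell}2\,h(t)+\Phi(t)\ge0,$$

where

$$h(t)=\frac{(1-t^2)c(t)^2}t,\qquad\Phi(t)=(1+t)(1-\eta^2t)-k\ell^2-\frac{c(t)^2}k.$$

The function $c(t)=\eta+(1-\eta)/(1-t)$ is positive and convex. Hence $\Phi$ is concave, and $\Phi\ge\min\{\Phi(0),\Phi(\theta)\}$ on $[0,\theta]$.

*Case 1: $\theta\ge\theta_*$.* Here $\ell=b$, $\eta=b/\theta$, $c(\theta)=\theta/b$ and $k=\theta/b^2$. Therefore

$$\Phi(0)=\frac b\theta(2\theta-1)\ge0,\qquad\Phi(\theta)=\frac b\theta(\theta^2+\theta-1)\ge0,$$

which proves (3.6).

*Case 2: $\theta<\theta_*$.* Write $\alpha=\alpha(\theta)$. Here $\ell=\alpha b$, $\eta=1/(1+\theta)$ and $c(\theta)=1/(1-\theta^2)$. Substitution gives

$$\Phi(\theta)=\frac{1+\theta+\theta^2-2\alpha}{1+\theta},\qquad\Phi(0)-\Phi(\theta)=\frac{\theta^2\big(\alpha(2-\theta^2)-1\big)}{1+\theta}.$$

We have $\theta^2<1/2$, and $\alpha\ge2/3$ because $1-2\theta+6\theta^2>0$. Thus $\Phi(0)\ge\Phi(\theta)$, and so $\Phi\ge\Phi(\theta)$ on $[0,\theta]$.

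For $0<t\le\theta$, the inequalities $1-t^2\ge t$ and $1/(1+\theta-t)\ge1-\theta+t$ give

$$\frac{h'(t)}{h(t)}=\frac2{1-t^2}-\frac1t-\frac2{1+\theta-t}\le(2+2t)-\frac1t-2(1-\theta+t)\le2\theta-\frac1\theta<0.$$

Consequently,

$$\frac{b-\ell}2\,h(t)+\Phi(t)\ge\frac{b-\ell}2\,h(\theta)+\Phi(\theta)=\frac{1-\alpha+2\theta(1+\theta+\theta^2-2\alpha)}{2\theta(1+\theta)}=0,$$

where the last equality is the definition of $\alpha$. □

We can now prove the main theorem.

**Theorem 3.1.** *Suppose that $(A_1)$–$(A_3)$ hold, that $\bar\theta=\limsup_j\Gamma_j/\psi<1$, and that*

(i) *$\sum_j(\Gamma_{j+1}-\Gamma_j)^2<\infty$ and $\sum_j|\lambda_{j+1}-\lambda_j|<\infty$;*

(ii) *$0<L\lim_j\lambda_j<\Lambda(\bar\theta)$.*

*Then the sequence $\{x_j\}$ of Algorithm 1 converges weakly to a point $\pi\in S$, and $P_S(x_j)\to\pi$ strongly. The estimates* (b) *and* (c) *of Lemma 3.1 also hold. If $\bar\theta=0$ or $\bar\theta\ge\theta_*$, the upper bound in* (ii) *reads $L\lim_j\lambda_j+\bar\theta<1$.*

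*Proof.* By the continuity of $\Lambda$, there are $\theta\in(\bar\theta,1)$, $a\in(0,\Lambda(\theta))$ and $j_0\ge1$ such that

$$\Theta_j\le\theta\quad\text{and}\quad L\lambda_j\le a,\quad\forall j\ge j_0.$$

Let $b,\ell,\eta,c(\cdot),k$ be as in Lemma 3.2. For $\lambda>0$, define

$$K_j(\lambda)=\sup_{y\in C}\big\{2\lambda\Theta_j\langle d_j,y-x_j\rangle-\theta\|y-x_j\|^2\big\},\qquad Q_j(\lambda)=k\lambda^2\Theta_j\|d_{j+1}-d_j\|^2.$$

Both are finite and nonnegative, since $\theta>0$ and $x_j\in C$.

In Steps 1–4 we fix $j\ge j_0$, write $\lambda=\lambda_j$, and evaluate $K_j,K_{j+1},Q_j,Q_{j+1}$ at this same $\lambda$. We drop the index from $u_j,v_j,w_j,e_j$ and put

$$t=\Theta_{j+1},\qquad\beta=1-t,\qquad\gamma=\eta t,\qquad c=c(t)=\frac{1-\gamma}\beta,$$

$$D=-\lambda d_{j+1},\qquad n=D-u,\qquad z=-\lambda(\Theta_{j+1}d_{j+1}-\Theta_jd_j).$$

Then $-\lambda\Theta_jd_j=tD-z$. By (3.1), $\lambda W(x_j)=\beta D+z$, and so

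$$\lambda W(y_j)=\beta n+r,\qquad\text{where } r=\beta u+z-e.\tag{3.7}$$

Since $y_j=P_C(x_j-D)$, (2.1) gives

$$\langle n,y-y_j\rangle\ge0,\quad\forall y\in C.\tag{3.8}$$

Take $y=x_j$ and $y=x_{j+1}$ in (3.8), and take $p=x_j$ in (3.2). With (3.7), this yields

$$\langle n,u\rangle\ge0,\qquad\langle n,w\rangle\ge0,\qquad\beta\langle n,v\rangle\ge\|v\|^2-\langle r,v\rangle.\tag{3.9}$$

*Step 1: the change of $K$.* Choosing $y=y_j$ in the definition of $K_j$, we get

$$K_j\ge2\langle tD-z,u\rangle-\theta\|u\|^2=2t\langle n,u\rangle-2\langle z,u\rangle+(2t-\theta)\|u\|^2.$$

For $y\in C$, (3.8) implies $\langle D,x_{j+1}-y\rangle\le\langle n,w\rangle+\langle u,x_{j+1}-y\rangle$. Hence

$$K_{j+1}\le2t\langle n,w\rangle+\sup_{s\in H}\big\{2t\langle u,s\rangle-\theta\|s\|^2\big\}=2t\langle n,w\rangle+\frac{t^2}\theta\|u\|^2.$$

Subtracting, and using $(\theta-t)^2/\theta\le\theta-t$, we obtain

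$$K_j-K_{j+1}\ge2t\langle n,v\rangle-2\langle z,u\rangle-(\theta-t)\|u\|^2.\tag{3.10}$$

*Step 2: elimination of $n$.* By Lemma 3.2, $0\le\gamma\le\min\{t,\beta\}$. Also $t-\gamma=\beta(c-1)$ and $u=v+w$. Therefore (3.9) gives

$$\begin{aligned}\beta\langle n,w\rangle+t\langle n,v\rangle&=(\beta-\gamma)\langle n,w\rangle+\gamma\langle n,u\rangle+(t-\gamma)\langle n,v\rangle\\&\ge(c-1)\big(\|v\|^2-\langle r,v\rangle\big).\end{aligned}\tag{3.11}$$

Put $\tilde u=u-cv=w-(c-1)v$. By (3.7), $T_j=\|v\|^2+2\beta\langle n,w\rangle+2\langle r,w\rangle$. Combining this with (3.10) and (3.11), we have

$$\begin{aligned}T_j+K_j-K_{j+1}&\ge(2c-1)\|v\|^2+2\langle r,\tilde u\rangle-2\langle z,u\rangle-(\theta-t)\|u\|^2\\&=(2c-1)\|v\|^2+2\beta\langle u,\tilde u\rangle-2\langle e,\tilde u\rangle-2c\langle z,v\rangle-(\theta-t)\|u\|^2.\end{aligned}$$

We now use

$$2\langle u,\tilde u\rangle=\|u\|^2+\|\tilde u\|^2-c^2\|v\|^2,\qquad2\langle e,\tilde u\rangle\le a\big(\|u\|^2+\|\tilde u\|^2\big),$$

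together with $\beta-(\theta-t)=b\le\beta$ and $2c-1-\beta c^2=(t-\gamma^2)/\beta$. The result is

$$T_j+K_j-K_{j+1}\ge(b-a)\big(\|u\|^2+\|\tilde u\|^2\big)+\frac{t-\gamma^2}\beta\|v\|^2-2c\langle z,v\rangle.\tag{3.12}$$

*Step 3: the change of $Q$.* Write $z=\hat z+\xi$, where

$$\hat z=-\lambda\sqrt{\Gamma_j\Gamma_{j+1}}\,\big(\rho(d_{j+1})d_{j+1}-\rho(d_j)d_j\big).$$

Then

$$k\|\hat z\|^2\le tQ_j,\qquad\|\xi\|\le\lambda|\Gamma_{j+1}-\Gamma_j|.\tag{3.13}$$

The first inequality is Lemma 2.2. The second holds because $\|\rho(d)d\|\le1$ and $\sqrt{\Gamma_j\Gamma_{j+1}}$ lies between $\Gamma_j$ and $\Gamma_{j+1}$.

Let $q=\lambda(W(x_{j+1})-W(x_j))$ and $\hat q=q+\xi$. By $(A_2)$,

$$\|q\|\le\ell\|v\|,\qquad\langle q,v\rangle\le0.\tag{3.14}$$

By (3.1), $-\lambda(d_{j+2}-d_{j+1})=q+z=\hat q+\hat z$, so $Q_{j+1}=kt\|\hat q+\hat z\|^2$. If $t>0$, then (3.13) and minimization over $\hat z$ give

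$$\begin{aligned}Q_j-Q_{j+1}-2c\langle\hat z,v\rangle&\ge\frac{k(1-t^2)}t\|\hat z\|^2-2\langle\hat z,kt\hat q+cv\rangle-kt\|\hat q\|^2\\&\ge-\frac{t\,\|kt\hat q+cv\|^2}{k(1-t^2)}-kt\|\hat q\|^2\\&=-\frac t{1-t^2}\Big(k\|\hat q\|^2+\frac{c^2}k\|v\|^2+2tc\langle\hat q,v\rangle\Big).\end{aligned}$$

If $t=0$, then $\hat z=0$ and $Q_{j+1}=0$, so the final bound holds in this case too.

Insert $\hat q=q+\xi$ and $\hat z=z-\xi$, and use (3.14), $t\le\theta$ and $c\le1/b$. We obtain a constant $M$, depending only on $\theta$, such that

$$Q_j-Q_{j+1}-2c\langle z,v\rangle\ge-\frac t{1-t^2}\Big(k\ell^2+\frac{c^2}k\Big)\|v\|^2-M\big(\|\xi\|\|v\|+\|\xi\|^2\big).\tag{3.15}$$

*Step 4: the one-step estimate.* Put $U_j=K_j+Q_j$. Since $cv=u-\tilde u$ and $c\ge1$,

$$\|u\|^2+\|\tilde u\|^2\ge\frac{c^2}2\|v\|^2,\qquad\|u\|^2+\|\tilde u\|^2\ge\frac13\big(\|u\|^2+\|v\|^2\big).$$

In (3.12), split $b-a=(b-\ell)+(\ell-a)$. Apply the first inequality to the part with $b-\ell$, and the second to the part with $\ell-a$. With $\varepsilon=(\ell-a)/6$, (3.15) and (3.6) then give

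$$T_j+U_j(\lambda_j)-U_{j+1}(\lambda_j)\ge2\varepsilon\big(\|u\|^2+\|v\|^2\big)-M\big(\|\xi\|\|v\|+\|\xi\|^2\big).$$

We have $M\|\xi\|\|v\|\le\varepsilon\|v\|^2+M^2\|\xi\|^2/(4\varepsilon)$ and $\lambda_j\le a/L$. Hence, by (3.13), there is a constant $M'$ independent of $j$ such that

$$T_j+U_j(\lambda_j)-U_{j+1}(\lambda_j)\ge\varepsilon\big(\|u_j\|^2+\|v_j\|^2\big)-M'(\Gamma_{j+1}-\Gamma_j)^2,\quad\forall j\ge j_0.\tag{3.16}$$

*Step 5: variation of the step size.* We claim that

$$U_j(s\lambda)\le\max\{1,s^2\}\,U_j(\lambda),\quad\forall s,\lambda>0.$$

This is clear for $Q_j$. If $s\le1$, then $K_j(s\lambda)\le sK_j(\lambda)\le K_j(\lambda)$. If $s\ge1$, the expression defining $K_j(s\lambda)$ at $y\in C$ equals $s^2$ times the expression defining $K_j(\lambda)$ at $x_j+(y-x_j)/s\in C$. This proves the claim.

Put $\widetilde V_j=U_j(\lambda_{j-1})$ and $\omega_j=\max\{0,(\lambda_j/\lambda_{j-1})^2-1\}$. By (i) and (ii), $\sum_j\omega_j<\infty$. By the claim and (3.16),

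$$T_j+\widetilde V_j-\widetilde V_{j+1}\ge\varepsilon\big(\|u_j\|^2+\|v_j\|^2\big)-\delta_j,\qquad\delta_j=\omega_j\widetilde V_j+M'(\Gamma_{j+1}-\Gamma_j)^2.\tag{3.17}$$

Fix $p\in S$ and let $G_j=\|x_j-p\|^2+\widetilde V_j$. From (3.3) and (3.17),

$$G_{j+1}\le(1+\omega_j)G_j+M'(\Gamma_{j+1}-\Gamma_j)^2.$$

Since $\prod_j(1+\omega_j)<\infty$ and (i) holds, $\{G_j\}$ is bounded. Thus $\{\widetilde V_j\}$ is bounded and $\sum_j\delta_j<\infty$. The numbers $V_j=\widetilde V_j+\sum_{i\ge j}\delta_i$ satisfy (3.4), and Lemma 3.1 completes the proof. □

Condition (i) can be dropped under a different bound on the step sizes.

**Theorem 3.2.** *Suppose that $(A_1)$–$(A_3)$ hold, that $\bar\theta<1$, and that*

$$\liminf_{j\to\infty}\lambda_j>0,\qquad L\limsup_{j\to\infty}\lambda_j<(1-\bar\theta)^{3/2}.$$

*Then conclusions* (a)–(c) *of Lemma 3.1 hold.*

*Proof.* Define $s_{-1}=1$ and $s_j=1+\Theta_js_{j-1}$. Put $g_j=-d_{j+1}/s_j$ for $j\ge-1$, and

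$$t_j=1-\frac1{s_j},\qquad f_j=W(x_j)-g_{j-1},\qquad\phi_j=\frac{\|f_j\|}L\qquad(j\ge0).$$

By (3.1), $s_jg_j=W(x_j)+(s_j-1)g_{j-1}$. Hence

$$W(x_j)=g_j+t_jf_j,\qquad f_{j+1}=t_jf_j+W(x_{j+1})-W(x_j).\tag{3.18}$$

Since $\limsup\Theta_j\le\bar\theta<1$, we have $\limsup s_j\le1/(1-\bar\theta)$, that is, $\limsup t_j\le\bar\theta$. We can therefore choose $\theta\in(\bar\theta,1)$, $a>0$ and $j_0$ such that, with $b=1-\theta$,

$$a^2<b^3,\qquad0\le t_j\le\theta,\qquad L\lambda_j\le a,\quad\forall j\ge j_0.$$

Let $V_j=\theta b\phi_j^2$. Fix $j\ge j_0$, drop this index, and put

$$\beta=1-t=\frac1s,\qquad m=\max\Big\{t,\frac{\theta b}\beta\Big\}\in[t,\theta],\qquad\sigma=\frac{\theta b^2}\beta.$$

By (3.18), $\phi_{j+1}\le t\phi+\|v\|$. Convexity of the square gives $\phi_{j+1}^2\le t\phi^2+\|v\|^2/\beta$, so

$$V_j-V_{j+1}\ge\theta b\beta\phi^2-m\|v\|^2.\tag{3.19}$$

Since $y_j=P_C(x_j-\lambda sg)$, (2.1) gives $\lambda\langle g,w\rangle\ge\beta\langle u,w\rangle$. Also $\lambda W(y_j)=\lambda g+\lambda tf-e$ by (3.18). Therefore

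$$T_j\ge\|v\|^2+2\beta\langle u,w\rangle-2\langle e,w\rangle-2at\phi\|w\|.\tag{3.20}$$

Moreover,

$$\theta b\beta\phi^2-2at\phi\|w\|\ge-\frac{a^2t^2}{\theta b\beta}\|w\|^2\ge-\sigma\|w\|^2.$$

Adding (3.19) and (3.20), and expanding $v=u-w$, we obtain

$$T_j+V_j-V_{j+1}\ge(1-m)\|u\|^2+(1-m-\sigma)\|w\|^2-2\langle e-(m-t)u,w\rangle.\tag{3.21}$$

By $(A_2)$, $\|e\|\le a\|u\|$ and $\langle e,u\rangle\ge0$. Hence $\|e-(m-t)u\|\le\kappa\|u\|$, where $\kappa=\sqrt{a^2+(m-t)^2}$. The right side of (3.21) is thus at least the value at $(\|u\|,\|w\|)$ of the quadratic form with matrix

$$A=\begin{pmatrix}1-m&-\kappa\\-\kappa&1-m-\sigma\end{pmatrix},\qquad\det A=\beta(1+t-2m)-(1-m)\sigma-a^2.$$

If $m=t$, then $\beta(1+t-2m)=\beta^2\ge b^2$. If $m=\theta b/\beta$, then

$$\beta(1+t-2m)=1-t^2-2\theta b\ge1-\theta^2-2\theta b=b^2.$$

In both cases $(1-m)\sigma\le\beta\sigma=\theta b^2$, so $\det A\ge b^3-a^2>0$.

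Since $1-m>0$, the matrix $A$ is positive definite. Its trace is at most $2$, so its least eigenvalue is at least $(b^3-a^2)/2$. Finally, $\|u\|^2+\|v\|^2\le3(\|u\|^2+\|w\|^2)$. Hence (3.4) holds with $\varepsilon=(b^3-a^2)/6$. □

**Remark 3.1.** This proof uses only $\Theta_j\ge0$ and $\limsup\Theta_j\le\bar\theta$. Theorem 3.2 therefore holds for any rule that produces $\Theta_j\in[0,\bar\theta]$, including truncated Fletcher–Reeves or Polak–Ribière parameters with arbitrary restarts.

When $C$ is affine, the normal components play no role, and the bound $1-\bar\theta$ is valid for every $\bar\theta<1$.

**Proposition 3.1.** *Suppose that $(A_1)$–$(A_3)$ hold, that $C$ is a closed affine subspace, and that $\lambda_j\to\lambda>0$ with $L\lambda+\bar\theta<1$. Then conclusions* (a)–(c) *of Lemma 3.1 hold.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $C-C$. Then $u_j=-\lambda_j\Pi d_{j+1}$ and $v_j=\lambda_j\Pi W(y_j)$. It follows that

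$$T_j=\|v_j\|^2+2\langle v_j,w_j\rangle=\|u_j\|^2-\|w_j\|^2,\qquad w_j=\Pi e_j+\Theta_j\frac{\lambda_j}{\lambda_{j-1}}u_{j-1}.$$

Choose $a>L\lambda$ and $\theta>\bar\theta$ with $a+\theta<1$. For large $j$ we have $\|w_j\|\le a\|u_j\|+\theta\|u_{j-1}\|$, and the Cauchy–Schwarz inequality gives

$$(2-a-\theta)\|w_j\|^2\le\frac{\|w_j\|^2}{a+\theta}\le a\|u_j\|^2+\theta\|u_{j-1}\|^2.$$

With $V_j=\theta\|u_{j-1}\|^2$, we obtain $T_j+V_j-V_{j+1}\ge(1-a-\theta)(\|u_j\|^2+\|w_j\|^2)$. This implies (3.4). □

## 4. Examples

The first example shows that the bound $L\lambda+\Gamma/\psi<1$ cannot be relaxed, even to equality.

**Example 4.1.** Let $\lambda_j\equiv\lambda>0$, $\Gamma_j\equiv\Gamma\ge0$ and $\theta=\Gamma/\psi$. Suppose that $L\lambda+\theta\ge1$. Put $a=\min\{L\lambda,1\}$, so that $a+\theta\ge1$, and take

$$H=C=\mathbb R,\qquad W(x)=\frac a\lambda\,x.$$

This operator is strongly monotone and $L$-Lipschitz continuous, and $S=\{0\}$. We show that $x_j\not\to0$ for every $x_0\ne0$.

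By symmetry, let $x_0>0$. With $D_j=-\lambda d_j$, Algorithm 1 reads

$$D_0=ax_0,\qquad D_{j+1}=ax_j+\Theta_jD_j,\qquad x_{j+1}=(1-a)x_j+aD_{j+1}.$$

All $x_j$ and $D_j$ are positive. Suppose that $x_j\to0$. Then $D_j\to0$, because $aD_{j+1}\le x_{j+1}$. Hence $\Theta_j=\theta$ for all large $j$. For such $j$, the number $m_j=\min\{x_j,D_j\}>0$ satisfies

$$D_{j+1}\ge(a+\theta)m_j\ge m_j,\qquad x_{j+1}\ge(1-a)m_j+am_j=m_j.$$

Thus $\{m_j\}$ is eventually nondecreasing, which contradicts $x_j\to0$.

Call constant parameters $(\lambda,\Gamma,\psi)$ *admissible* for $L$ if Algorithm 1 converges weakly to a solution for every problem satisfying $(A_1)$–$(A_3)$ with this $L$, and for every $x_0\in C$.

**Corollary 4.1.** *Let $\lambda,\psi>0$, $\Gamma\ge0$ and $\theta=\Gamma/\psi$.*

(i) *If $\theta=0$ or $\theta\ge(\sqrt5-1)/2$, then the parameters are admissible if and only if $L\lambda+\theta<1$.*

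(ii) *If $0<\theta<(\sqrt5-1)/2$, then they are admissible when $L\lambda<\frac56(1-\theta)$, and they are not admissible when $L\lambda\ge1-\theta$.*

(iii) *If only closed affine sets $C$ are allowed, then the equivalence in* (i) *holds for every $\theta\ge0$.*

*In particular, an admissible step size exists if and only if $\Gamma<\psi$.*

*Proof.* All the negative statements follow from Example 4.1. Sufficiency in (i) is Theorem 3.1, and in (iii) it is Proposition 3.1.

For (ii), suppose first that $\theta\le3/10$. Then $\sqrt{1-\theta}>5/6$, and Theorem 3.2 applies. Now let $\theta\ge3/10$. The inequality $\alpha(\theta)>5/6$ is equivalent to

$$1-8\theta+12\theta^2+12\theta^3>0.$$

This polynomial equals $1/250$ at $3/10$ and is increasing on $[3/10,\infty)$. Hence Theorem 3.1 applies. □

The second example explains why we keep the step sizes away from zero.

**Example 4.2.** Let $C=H=\mathbb R^2$, let $W$ be the rotation by a right angle, and let $\Gamma_j=0$. Then $L=1$, $S=\{0\}$, and

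$$\|x_{j+1}\|^2=(1-\lambda_j^2+\lambda_j^4)\|x_j\|^2.$$

For $\lambda_j=1/(j+2)$, condition (1.4) holds, but the product of these factors has a positive limit. So $x_j\not\to0$ whenever $x_0\neq0$.

## 5. Application

In Nagurney's model of human migration [13], also considered in [1, Section 5], an equilibrium pattern of populations $q$ and flows $f$ is a solution of (1.1) with

$$W(q,f)=\big(-\mathcal U(q),\,\mathcal C(f)\big).$$

Here $\mathcal U$ collects the utilities, $\mathcal C$ collects the migration costs, and $C$ is the polytope given by the conservation and regulation constraints.

Assume that $C\ne\emptyset$ and that $W$ is monotone and $L$-Lipschitz continuous on $C$. Since $C$ is compact and convex, a solution exists [11, Chapter I]. Choose constant parameters with $0<\Gamma<\psi$ and $0<L\lambda<\Lambda(\Gamma/\psi)$. By Theorem 3.1, Algorithm 1 converges to an equilibrium $\pi$, in norm because the space is finite-dimensional. For example, with $\psi=1$ and $\Gamma=0.9$, every step size $0<\lambda<0.1/L$ is allowed.

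If $W(\pi)\ne0$, the conjugate term does not vanish along this run. Indeed, if $\Theta_jd_j\to0$, then (3.1) would give $d_j\to-W(\pi)$, and therefore

$$\|\Theta_jd_j\|=\Gamma\min\{1,\|d_j\|/\psi\}\to\Gamma\min\{1,\|W(\pi)\|/\psi\}>0,$$

a contradiction. So this convergence cannot be obtained by treating $\Theta_jd_j$ as a summable, or even vanishing, error.

## 6. Conclusion

For solvable monotone Lipschitz variational inequalities, the extragradient method with a conjugate gradient-type direction does not need summable or vanishing conjugate parameters. A constant parameter $\Gamma$ can be used with some constant step size exactly when $\Gamma<\psi$. The condition $L\lambda+\Gamma/\psi<1$ characterizes weak convergence on the whole problem class when $\Gamma/\psi\ge(\sqrt5-1)/2$, and it does so for every $\Gamma$ on affine feasible sets. For general feasible sets and $0<\Gamma/\psi<(\sqrt5-1)/2$, our sufficient step size bound is at least $5/6$ of the necessary one. We do not know the exact bound in that range.
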